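# Immunity control by gradual reopening in heterogeneous populations with reciprocal contacts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the homogeneous SIR model, temporary social distancing can stop an epidemic with almost a fraction $1/\mathcal R_0$ of the population never infected. We prove that this level remains attainable, without targeting any group, in every population with reciprocal contacts. The number of groups and the contact pattern are arbitrary, and the generation-time densities need only a common exponential bound. We assume that the strongest available measure brings the reproduction number down to one, and that the seeding is small and reaches every group. An explicit gradual reopening, which depends neither on the population nor on $\mathcal R_0$, then leaves a susceptible fraction of at least $1/\mathcal R_0-o(1)$, uniformly over all such populations. For a fixed irreducible population we identify the limiting outcome, which is strictly better than $1/\mathcal R_0$ unless all groups have the same contact rate. The lower bound also holds in expectation for the stochastic SIR epidemic on any undirected network with small enough edge weights. The strategies of the homogeneous theory fail in this setting. In the worst case, a bounded number of strict lockdowns does no better than no intervention, and the disease-induced herd immunity level of Britton, Ball and Trapman can exceed the classical one.

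## 1. Introduction

Temporary interventions are well understood for the SIR model

$$\dot S=-u\beta SI,\qquad \dot I=u\beta SI-\nu I. \tag{1}$$

The control $u$ takes values in $[\alpha,1]$ until a deadline $T$ and equals $1$ afterwards. Let $\mathcal R_0=\beta/\nu>1$. Bliman, Duprez, Privat and Vauchelet [BDPV21] proved that the final susceptible fraction always stays below the herd immunity level $1/\mathcal R_0$. For a nearly naive population, they showed that this level can be approached as soon as

$$\alpha\leq\overline\alpha:=\frac{\ln \mathcal R_0}{\mathcal R_0-1}.$$

They also showed that the best control for a given deadline is one lockdown of maximal intensity; see also [Ket21]. Lockdowns with a free starting date, a budget or a hospital constraint are studied in [BD21, BL23, BPSV24].

In a heterogeneous population, herd immunity is no longer described by one number. It is a condition on the vector of susceptible fractions, and the number of infections needed to meet it depends on the path taken [ABN+21, BCDI23].

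Britton, Ball and Trapman [BBT20] selected one path: a complete epidemic under a constant control, tuned to end exactly at herd immunity. In their numerical examples its attack rate $h_D$ is well below the classical value $1-1/\mathcal R_0$. They also expected a gradual lifting of restrictions to end near $h_D$. For separable mixing, where the state moves on a single curve, reductions of this kind are established in [GFC+22, TMG+21, BCDI23]. On the other hand, infection concentrates immunity locally, and in household and network models it can protect less than random vaccination does [BCNS23, HGR+23]. For uncontrolled epidemics, the final size has been compared with the homogeneous one under proportionate mixing [And11] and through the symmetrized transmission matrix [LSV14].

This leaves a basic question. *Can a temporary measure, applied equally to everyone, always hold the attack rate down to about $1-1/\mathcal R_0$, whatever the contact structure?* To our knowledge, this has not been answered beyond separable mixing.

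The present article gives a positive answer when contacts are reciprocal, $\alpha\mathcal R_0\le1$, and the seeding is small and present in every group. One schedule serves all such populations. The difficulty is uniformity: the population may contain many weakly linked communities whose waves do not coincide, so neither a spectral gap nor a reduction to one variable is available. The main tool is a discounted count of future infections. We show that it satisfies a *linear* renewal inequality, which loses nothing for a homogeneous population held at its epidemic threshold.

Section 2.1 shows why the strategies known for (1) fail. Section 2.2 contains the main theorem and describes the state reached by the epidemic. Section 2.3 treats stochastic epidemics on networks. The proofs are in Section 3, and Section 4 gives explicit examples.

## 2. Main results

The population has $n$ groups, of relative sizes $\pi_j>0$ with $\sum_j\pi_j=1$. Products, functions and inequalities of vectors are taken componentwise. We write

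$$\langle f\rangle=\sum_j\pi_jf_j,\qquad \|f\|=\langle f^2\rangle^{1/2}.$$

Let $S_j(t)$ be the susceptible fraction in group $j$, and let $S(0)=1-I_0$ with $I_0\in[0,1)^n$. Put $i=-\dot S$ and $Z=1-S$. We regard $dZ$ as the measure with an atom $I_0$ at time $0$ and density $i$ afterwards. The dynamics is the Kermack–McKendrick system

$$i(t)=S(t)\lambda(t),\qquad \lambda(t)=\phi(t)+u(t)\int_{[0,t]}A(t-s)\,dZ(s),\qquad A_{jk}(a)=K_{jk}\,g_{jk}(a). \tag{2}$$

Here $K$ is a nonnegative matrix and the $g_{jk}$ are the probability densities of the generation times. The bounded, integrable function $\phi\ge0$ is an external force of infection. The basic reproduction number is the spectral radius $\mathcal R_0=\rho(K)$. We make two assumptions.

- **(A1) Reciprocity.** $\pi_jK_{jk}=\pi_kK_{kj}$ for all $j,k$.
- **(A2) Generation times.** $g_{jk}(a)\le Me^{-a}$ for all $j,k$ and $a\geq 0$, with a constant $M\ge1$.

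Assumption (A1) says that a contact between two people is equally likely to transmit in either direction. After a choice of time unit, (A2) covers SIR and SEIR models and all bounded densities with compact support. The *SIR case* is $g_{jk}(a)=e^{-a}$. For $\phi=0$ it reads

$$\dot S=-uS\,(KI),\qquad \dot I=uS\,(KI)-I,\qquad I(0)=I_0. \tag{3}$$

The control is a single scalar function in the admissible set of [BDPV21],

$$\mathcal U_{\alpha,T}=\{u \text{ measurable}:\ \alpha\le u\le1\text{ on }[0,T],\ u=1\text{ on }(T,\infty)\}.$$

We set $s(t)=\langle S(t)\rangle$ and $s_\infty=\lim_{t\to\infty}s(t)$. The total seeding is measured by

$$\mathcal E=\|I_0\|+\|\overline\phi\|,\qquad \overline\phi=\int_0^\infty\phi(t)\,dt.$$

Finally, $KS$ denotes the matrix $K\operatorname{diag}(S)$. Herd immunity is the condition $\rho(KS)\le1$.

### 2.1 Toward a universal control: limits of the homogeneous strategies

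Let $s_{\rm free}(\mathcal R_0)$ be the root in $(0,1)$ of $s=e^{-\mathcal R_0(1-s)}$. It is the outcome of an uncontrolled homogeneous epidemic with vanishing seeding.

**Proposition 1.** *Let $\mathcal R_0>1$, and consider (3) with $I_0=\eta\mathbf 1$, $0<\eta<1$.*

*(i) Let $0<\alpha<1/\mathcal R_0$, $q\in\mathbb N$ and $\varepsilon>0$. There is a reciprocal population with reproduction number $\mathcal R_0$, made of isolated groups, with the following property. For all small enough $\eta$, every control equal to $\alpha$ on at most $q$ bounded intervals, and to $1$ elsewhere, gives*
$$s_\infty\le s_{\rm free}(\mathcal R_0)+\varepsilon .$$

*(ii) There are a reciprocal two-group population with reproduction number $\mathcal R_0$, and constants $\alpha_1<\overline\alpha$ and $c_0>0$, such that*
$$s_\infty\le 1/\mathcal R_0-c_0$$
*for all $\eta$, all $T$ and all $u\in\mathcal U_{\alpha_1,T}$. In this population, $h_D>1-1/\mathcal R_0$.*

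Thus a fixed number of strict lockdowns can be useless, even when their dates are tuned to the population. The threshold $\overline\alpha$ is no longer sufficient, and the inequality $h_D\le 1-1/\mathcal R_0$ is false in general. A control that works for all populations must be of a different kind.

### 2.2 Immunity control by gradual reopening

For $\alpha\in(0,1)$ and $T>1$, define two controls in $\mathcal U_{\alpha,T}$ by setting, on $[0,T]$,

$$u^{\rm pow}(t)=\max\{\alpha,(t/T)^\kappa\}\ \text{ with }\ \kappa=\frac{2\ln(1/\alpha)}{\ln T},\qquad\qquad u^{\exp}(t)=\alpha^{1-t/T}.$$

They depend only on $\alpha$ and $T$.

**Theorem 1.** *Let $\alpha\in(0,1)$ and $M\ge1$. There is a constant $C=C(\alpha,M)$ with the following property. Consider any population satisfying (A1), (A2) and $1<\mathcal R_0\le1/\alpha$. Let $\eta\in(0,1/2]$ and $T>1$, and suppose that one of the following holds.*

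*(i) (Initial seeding.) $I_{0,j}\ge\eta$ for all $j$, and $u=u^{\rm pow}$. Put*
$$\Delta=\sqrt{\mathcal E}+\frac1{\ln T}+\frac{\ln(1/\eta)}{\sqrt T}.$$

*(ii) (Continuing importation.) $\phi_j\ge\eta$ on $[0,T]$ for all $j$, and $u=u^{\exp}$. Put*
$$\Delta=\Big(\mathcal E+\frac{\ln(1/\eta)}{T}\Big)^{1/2}.$$

*If $\Delta\le1/2$, then*

$$\boxed{\,s_\infty\ \ge\ \frac1{\mathcal R_0}-C\,\Delta\ln^2(1/\Delta).\,}$$

The constant does not depend on the number of groups, their sizes or the matrix $K$. Case (i) includes closed populations, with $\phi=0$. In case (ii), importation at rate $T^{-2}$ on $[0,T]$ with $I_0=0$ gives an error $O(T^{-1/2}\ln^{5/2}T)$. Importations after time $T$ are allowed in both cases, provided they are counted in $\mathcal E$. The bound therefore reflects acquired immunity and does not rely on a temporary shortage of infectives.

The homogeneous population has $s_\infty<1/\mathcal R_0$ for every admissible control [BDPV21, Proposition 1]. Combining this with case (i) gives the exact worst-case value of the control problem.

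**Corollary.** *For (3) with $I_0=\eta\mathbf 1$, $\mathcal R_0>1$ and $0<\alpha\le1/\mathcal R_0$,*

$$\lim_{\eta\to0}\ \lim_{T\to\infty}\ \sup_{u\in\mathcal U_{\alpha,T}}\ \inf_{(n,\pi,K)} s_\infty=\frac1{\mathcal R_0},$$

*where the infimum is over all reciprocal populations with $\rho(K)=\mathcal R_0$.*

**Remark 1.** Reciprocity cannot be dropped. In (3), take $K=\mathcal R_0\begin{pmatrix}1&0\\ a&0\end{pmatrix}$ and $I_0=\eta\mathbf 1$ with $1-\eta>1/\mathcal R_0$. Every admissible control gives $S_1(\infty)\le1/\mathcal R_0$, and hence $S_2(\infty)\le(\mathcal R_0(1-\eta))^{-a}$. So $s_\infty$ is arbitrarily small when $a$ is large and $\pi_1$ is small.

Differences in susceptibility and infectivity can still be handled. Suppose $K_{jk}=\sigma_jc_{jk}\iota_k\pi_k$, with $c$ symmetric and $\sigma,\iota>0$. Then Theorem 1 applies with averages weighted in proportion to $\pi_j\iota_j/\sigma_j$.

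We next identify the outcome for a fixed population with $K$ irreducible. For $S>0$, let $v(S)$ be the positive eigenvector of $KS$ with $\langle v\rangle=1$. Define a curve $\Gamma$ by

$$\Gamma'(z)=-\Gamma(z)\,v(\Gamma(z)),\qquad \Gamma(0)=\mathbf 1. \tag{4}$$

**Theorem 2.** *Fix a population satisfying (A1), (A2) and $1<\mathcal R_0\le1/\alpha$, with $K$ irreducible. There is a unique $z^*>0$ such that $\rho(K\Gamma(z^*))=1$. Along any sequence of data as in Theorem 1 with $\Delta\to0$, one has $S(\infty)\to\Gamma(z^*)$. Moreover,*

$$\ln\big(\mathcal R_0\langle\Gamma(z^*)\rangle\big)=\int_0^{z^*}\Big(\frac{\langle\Gamma v^3\rangle}{\langle\Gamma v^2\rangle}-\frac{\langle\Gamma v\rangle}{\langle\Gamma\rangle}\Big)dz\ \ge 0, \tag{5}$$

*with equality if and only if $K\mathbf 1=\mathcal R_0\mathbf 1$.*

The limit is independent of $\alpha$ and of the generation times. Any difference between the total contact rates of the groups takes it strictly past the homogeneous barrier $1/\mathcal R_0$.

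Depletion along a Perron eigenvector also appears in Yeo's work on frozen percolation [Yeo18], for a different evolution of the kernel. For separable mixing, the ratio of the two terms in (5) corresponds to the immunity factor of [TMG+21].

### 2.3 Relation with stochastic epidemics on networks

Since Theorem 1 does not depend on $n$, each individual may be taken as a group. Let $W=(w_{jk})$ be a symmetric nonnegative $N\times N$ matrix with zero diagonal. An infectious individual $k$ infects a susceptible individual $j$ at rate $u(t)w_{jk}$, and recovers at rate $1$. Initially, each individual is independently infectious with probability $\eta$, and susceptible otherwise. Susceptibles may also be infected from outside, at a bounded deterministic rate $\phi(t)\geq 0$.

**Theorem 3.** *Let $\alpha\in(0,1)$ and $\varepsilon>0$. There is $\eta_0>0$ such that, for each $\eta\in(0,\eta_0]$ and each large enough $T$, there is $w_*>0$ with the following property. Suppose that*

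$$1<\rho(W)\le1/\alpha,\qquad \max_{j,k}w_{jk}\le w_*,\qquad \int_0^\infty\phi\le\eta_0 .$$

*Then, under $u^{\rm pow}$, the expected fraction of individuals who are never infected is at least $1/\rho(W)-\varepsilon$.*

No assumption is made on clustering, geometry or community structure. For example, the theorem covers every $d$-regular graph with weights $\mathcal R_0/d$, where $1<\mathcal R_0\le1/\alpha$, once $d$ is large.

**Open questions.** We do not determine the best threshold for $\alpha$, which lies between $1/\mathcal R_0$ and $\overline\alpha$. We do not claim that the rates in Theorem 1 are optimal. Networks with strong individual ties, such as households, are not covered by Theorem 3.

## 3. Proofs of the main results

### 3.1 Preliminary results

In this subsection, the population satisfies (A1), (A2) and $1<\mathcal R_0\le1/\alpha$. The control $u\in\mathcal U_{\alpha,T}$ is continuous and nondecreasing, with $u(0)=\alpha$, and $r=\ln u$ is $\gamma$-Lipschitz. For $t<0$ we put $S(t)=S(0)$, $u(t)=\alpha$ and $i(t)=\lambda(t)=0$.

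By (A1), $K$ is self-adjoint for $\|\cdot\|$, with norm $\mathcal R_0$. Define

$$\|f\|_t=\langle S(t)f^2\rangle^{1/2},\qquad B_tf=u(t)K\big(S(t)f\big).$$

The norms $\|\cdot\|_t$ are nonincreasing in $t$ and bounded by $\|\cdot\|$. The operator $B_t$ preserves order. It is self-adjoint for $\|\cdot\|_t$, with norm at most $u(t)\mathcal R_0$.

**Lemma 1.** *One has $s_\infty\ge e^{-1/\alpha-\mathcal E}-\mathcal E$. If $u(t)\le1/\mathcal R_0$, then $s(t)\ge1-\mathcal E-\sqrt{2\mathcal E}$.*

*Proof.* Let $X=\int_0^t\lambda$ and $Y=1-e^{-X}$. Then $Z(t)\le Y+I_0$, and (2) gives $X\le\overline\phi+u(t)KZ(t)$. In particular $\langle X\rangle\le\mathcal E+\mathcal R_0$, and Jensen's inequality gives the first claim.

Suppose $u(t)\mathcal R_0\le1$. Since $X\ge Y+Y^2/2$,

$$\|Y\|^2+\tfrac12\langle Y^3\rangle\le\langle XY\rangle\le\|Y\|^2+\mathcal E\|Y\|.$$

As $\|Y\|^3\le\langle Y^3\rangle$, we obtain $\|Y\|^2\le2\mathcal E$. ∎

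We now introduce the central quantity. Given $\theta\in(0,1)$, put $\ell=\theta/(1-\theta)$ and

$$w_t(s)=e^{-(r(s)-r(t))/\ell},\qquad p(t)=\frac1{S(t)}\int_t^\infty w_t(s)\,i(s)\,ds\in[0,1]^n .$$

Thus $p_j(t)$ is the future risk of a susceptible in group $j$, discounted by the amount of reopening that precedes the infection.

Let $\tau$ be an exponential random variable with mean $\ell$, and let

$$\sigma=\sup\{s\ge t:\ r(s)-r(t)\le\tau\}\in[t,\infty].$$

Then $\mathbb P(\sigma\ge s)=w_t(s)$ for $s>t$, so that

$$S(t)p(t)=S(t)-\mathbb E\,S(\sigma). \tag{6}$$

**Lemma 2.** *For all $t\in\mathbb R$ and $L>0$,*

$$p(t)\le\theta^2\mathbf 1+(1-\theta)e^{\gamma L/\theta}B_{t-L}\,p(t-L)+\overline\phi+KI_0+Me^{-L}K\mathbf 1 .$$

*Proof.* By (6), $p(t)=\mathbb E[1-\exp(-\int_t^\sigma\lambda)]$. We bound the concave function $1-e^{-x}$ by its tangent at the random point $\tau$:

$$1-e^{-x}\le1-(1+\tau)e^{-\tau}+e^{-\tau}x .$$

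Direct integration gives $\mathbb E[(1+\tau)e^{-\tau}]=1-\theta^2$. It also gives $\mathbb E[e^{-\tau};\tau\ge y]=(1-\theta)e^{-y}e^{-y/\ell}$ for $y\ge0$. Hence

$$p(t)\le\theta^2\mathbf 1+(1-\theta)\int_t^\infty w_t(s)\,\frac{u(t)}{u(s)}\,\lambda(s)\,ds .$$

Insert (2), and note that the factor $u(s)$ cancels in the transmission term. The external force contributes at most $\overline\phi$ to the integral, and the atom of $dZ$ at most $KI_0$. By (A2), the remaining infections at times $s'\le t-L$ contribute at most $Me^{-L}K\mathbf 1$.

For $s'>t-L$ and $s\ge\max(t,s')$, monotonicity of $r$ gives $w_t(s)\le e^{\gamma L/\ell}w_{t-L}(s')$. Also $u(t)\le e^{\gamma L}u(t-L)$. Since $\int_0^\infty A=K$, the infections after time $t-L$ contribute at most

$$e^{\gamma L(1+1/\ell)}\,u(t-L)\,K\big(S(t-L)p(t-L)\big).$$

Finally, $1+1/\ell=1/\theta$. ∎

To use Lemma 2 we need the epidemic to be almost subcritical, in the following sense. We say that time $t$ is *$\delta$-stable* if

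$$\|B_tf\|_t\le e^\delta\max\{\|f\|_t,\delta^2\}\qquad\text{for all }f\in[0,1]^n. \tag{7}$$

This holds whenever $u(t)\mathcal R_0\le e^\delta$.

If $T$ is $\delta$-stable, so is every $t>T$. Indeed, put $\tilde f=fS(t)/S(T)$. Then $B_tf=B_T\tilde f$ and $\|\tilde f\|_T\le\|f\|_t$.

The next lemma says that a clearly supercritical state cannot persist, because the descendants of the seeds would outnumber the population.

**Lemma 3.** *Let $t>0$ and let $m\ge2$ be even. Let $\mu$ be a nonnegative scalar measure on $[0,t]$ such that $dZ\ge S(t)\mu$ on $[0,t]$. Suppose that, for all independent $a_1,\dots,a_m\geq 0$ with densities bounded by $Me^{-a}$,*

$$\int\mathbb E\Big[\mathbf 1_{\{s+a_1+\dots+a_m\le t\}}\prod_{l=1}^m\frac{u(s+a_1+\dots+a_l)}{u(t)}\Big]\mu(ds)\ \ge\ \delta^{-4}e^{-m\delta}. \tag{8}$$

*Then $t$ is $\delta$-stable.*

*Proof.* For $0<s\le t$ we have $i(s)\ge S(t)u(s)\int_{[0,s]}A(s-s')\,dZ(s')$. Iterate this inequality $m$ times, use $dZ\ge S(t)\mu$, and integrate over $[0,t]$. This bounds $\langle Z(t)\rangle$ below by a sum over sequences of groups $j_0,\dots,j_m$. The term indexed by such a sequence is

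$$\pi_{j_m}S_{j_0}(t)\prod_{l=1}^m u(t)S_{j_l}(t)K_{j_lj_{l-1}}$$

multiplied by the left side of (8), where $a_l$ has density $g_{j_lj_{l-1}}$.

The displayed weights add up to $\langle S(t)B_t^m\mathbf 1\rangle$. With $k=m/2$, self-adjointness shows that this sum equals $\|B_t^k\mathbf 1\|_t^2$. Since $\langle Z(t)\rangle\le1$, we obtain $\|B_t^k\mathbf 1\|_t\le\delta^2e^{k\delta}$.

For $f\in[0,1]^n$, we have $0\le B_t^kf\le B_t^k\mathbf 1$. Hölder's inequality for the spectral measure of $f$ then gives

$$\|B_tf\|_t\le\|f\|_t^{1-1/k}\|B_t^kf\|_t^{1/k}\le e^\delta\|f\|_t^{1-1/k}(\delta^2)^{1/k}.$$

This implies (7). ∎

### 3.2 Proof of Proposition 1

We use a standard fact: every solution of (3) with $I_0>0$ and $u\in\mathcal U_{\alpha,T}$ satisfies $\rho(KS(\infty))\le1$. Otherwise the inequality $\dot I\ge S(\infty)KI-I$, valid for $t>T$, would force $I$ to grow without bound.

**Proof of (i).** Take $n>2q/\varepsilon$ groups of equal size, and let $K=\operatorname{diag}(R_1,\dots,R_n)$. Choose the $R_j\in(1,\mathcal R_0]$ distinct, with maximum $\mathcal R_0$ and $s_{\rm free}(R_j)\le s_{\rm free}(\mathcal R_0)+\varepsilon/4$.

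As in [BDPV21], the function $\Phi_j=S_j+I_j-R_j^{-1}\ln S_j$ satisfies $\dot\Phi_j=-(1-u)I_j$. During a lockdown, $\dot I_j\le-(1-\alpha\mathcal R_0)I_j$. A lockdown starting at time $t$ therefore changes $\Phi_j$ by at most $I_j(t)/(1-\alpha\mathcal R_0)$.

Suppose the claim fails along a sequence $\eta\to0$. After extraction, the number of maximal lockdown intervals is constant, and the states at their starting times $t_1<t_2<\dots$ converge. Say that group $j$ is *caught at $l$* if $l$ is the first index with $\lim I_j(t_l)>0$. If $j$ is never caught, then $\Phi_j(\infty)\to1$, and so $S_j(\infty)\to s_{\rm free}(R_j)$.

We claim that at most one group is caught at each $l$. Suppose that $j$ and $k$ both are, with $R_j>R_k$. For each of them, the limiting state at $t_l$ lies on the uncontrolled orbit $\{\Phi=1,\ I>0\}$, which tends to $(S,I)=(1,0)$ in backward time. Their prevalences tend to zero at the beginning of the free period preceding $t_l$. Since $\dot I_j\le\mathcal R_0I_j$, the length of this period tends to infinity.

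We can therefore fix $D,c>0$ such that, far enough along the sequence, $R_jS_j(t_l-D)\ge R_k+c$. Both $I_j(t_l-D)$ and $I_k(t_l-D)$ have positive limits. On $[0,t_l-D]$, however,

$$\frac d{dt}\ln\frac{I_j}{I_k}=u(R_jS_j-R_kS_k)\ge\alpha c .$$

The ratio $I_j/I_k$ starts at $1$, and $t_l\to\infty$. This contradiction proves the claim.

It follows that $\limsup s_\infty\le q/n+s_{\rm free}(\mathcal R_0)+\varepsilon/4$, contrary to the choice of the sequence.

**Proof of (ii).** Put $b=\ln\mathcal R_0/(1-\overline\alpha)$. The inequality $(\mathcal R_0+1)\ln\mathcal R_0>2(\mathcal R_0-1)$ shows that $b>2$. Fix $c\in(1,b-1)$. For small $\omega>0$, take

$$\pi=(\tfrac12,\tfrac12),\qquad K=\mathcal R_0(\mathrm{Id}+\omega Q),\qquad Q=\begin{pmatrix}-1&c\\c&-c^2\end{pmatrix}.$$

The eigenvalues of $Q$ are $0$ and $-1-c^2$, so $\rho(K)=\mathcal R_0$.

For $\alpha\mathcal R_0>1$, let $x^\alpha$ be the positive solution of $x=\alpha K(1-e^{-x})$. Any positive $X$ with $X\ge\alpha K(1-e^{-X})$ satisfies $X\ge x^\alpha$. Indeed, if $\chi=\min_jX_j/x_j^\alpha$ were less than $1$, strict concavity would give $X>\chi x^\alpha$ in both components. Applying this to $X=\int_0^\infty\lambda$, we see that every control bounded below by $\alpha$ gives $S(\infty)\le e^{-x^\alpha}$. The implicit function theorem gives

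$$x^{\overline\alpha}=(\ln\mathcal R_0)\mathbf 1+\omega b\,Q\mathbf 1+O(\omega^2),\qquad Q\mathbf 1=(c-1,\ c-c^2). \tag{9}$$

Now let $S>0$ satisfy $\rho(KS)\le1$, and put $y_j=(\mathcal R_0S_j)^{-1}-1$. The matrix $\operatorname{diag}(y)-\omega Q$ is positive semidefinite. If $y_1>0$, its determinant gives $y_2\ge-\omega c^2y_1/(y_1+\omega)$. Hence

$$2(\mathcal R_0\langle S\rangle-1)\le-\frac{y_1}{1+y_1}+\frac{\omega c^2y_1}{(y_1+\omega)(1-\omega c^2)}. \tag{10}$$

For small $\omega$, the right side has a negative limit as $y_1\to\infty$. It is negative whenever

$$y_1>y_*:=\frac{\omega(c^2-1)+\omega^2c^2}{1-2\omega c^2}.$$

By (9), $e^{x_1^{\overline\alpha}}/\mathcal R_0-1=\omega b(c-1)+O(\omega^2)$. Since $b>c+1$, this exceeds $y_*$ when $\omega$ is small. Fix such an $\omega$. By continuity, the same strict inequality holds with some $\alpha_1<\overline\alpha$ in place of $\overline\alpha$. Thus (10) provides $c_0>0$ such that

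$$\rho(KS)\le1\ \text{ and }\ 0<S\le e^{-x^{\alpha_1}}\quad\Longrightarrow\quad\langle S\rangle\le1/\mathcal R_0-c_0 . \tag{11}$$

This proves the bound on $s_\infty$.

By definition, $h_D=1-\langle e^{-x^{\alpha_*}}\rangle$, where $\rho(Ke^{-x^{\alpha_*}})=1$. Since $\langle Q\mathbf 1\rangle<0$, formula (9) gives $\langle e^{-x^{\overline\alpha}}\rangle>1/\mathcal R_0$ for small $\omega$. By (11), $\rho(Ke^{-x^{\overline\alpha}})>1$. As $x^\alpha$ increases with $\alpha$, it follows that $\alpha_*>\overline\alpha$. Applying (11) to $e^{-x^{\alpha_*}}$ completes the proof. ∎

### 3.3 Proof of Theorem 1

Constants denoted by $C$ depend only on $\alpha$ and $M$. We may assume that $\Delta$ is smaller than a constant depending on $\alpha$ and $M$, since otherwise the theorem follows by enlarging $C$. In both cases this forces $T$ to be large.

Put $\delta=C_1\Delta$, with $C_1\geq 1$ to be chosen in Step 1, and let $L=2\ln(1/\delta)$.

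**Step 1: every time is $\delta$-stable.** We show that, for a suitable $C_1=C_1(\alpha,M)$,

$$\mathcal E\le\delta^2,\qquad\gamma L\le\delta^2,\qquad\text{and (7) holds for all }t\in\mathbb R. \tag{12}$$

The first inequality is immediate, and it suffices to check (7) for $t\le T$. The variables in Lemma 3 have mean at most $M$. By Markov's inequality,

$$\mathbb P(a_1+\dots+a_m\le2Mm)\ge1/2. \tag{13}$$

*Case (i).* Here we may take $\gamma=\kappa/\sqrt T$. Since $\delta\ge1/\ln T$, we have $\gamma L\le\delta^2$ for large $T$. For $t\le\sqrt T$, we have $u(t)=\alpha$, so (7) holds.

Let $\sqrt T<t\le T$. Take for $\mu$ the mass $\eta$ at time $0$, and for $m$ the largest even integer not exceeding $t/(2M)$. Then $m\ge t/(4M)$. Set $c=1/(5eM)$. Since the densities are bounded by $M$,

$$\mathbb P(a_1+\dots+a_l\le cl)\le\frac{(Mcl)^l}{l!}\le5^{-l}.$$

Together with (13), this shows that with probability at least $1/4$ we have $cl\le a_1+\dots+a_l\le t$ for all $l\le m$.

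We also have $u(s)/u(t)\ge(s/t)^\kappa$ for $0\le s\le t$. The left side of (8) is therefore at least

$$\frac\eta4\Big(\frac{c^m\,m!}{t^m}\Big)^{\kappa}\ge\frac\eta4\Big(\frac c{4eM}\Big)^{\kappa m}.$$

So (8) holds provided that

$$m\delta\ge C\kappa m+\ln(1/\eta)+\ln(4/\delta^4).$$

Now $\kappa\le C\Delta$ and $\ln(1/\eta)\le\Delta\sqrt T\le4Mm\Delta$. For large $T$, we also have $\ln(4/\delta^4)\le\ln(4\ln^4T)\le m\Delta$. A large enough $C_1$ thus suffices.

*Case (ii).* Here $\gamma=\ln(1/\alpha)/T$, and $\delta^2\ge\mathcal E\ge\eta T\ge\eta$. Hence $\gamma L\le\gamma\ln(1/\eta)\le C\Delta^2$, which is at most $\delta^2$ for large $C_1$.

Let $m$ be the least even integer with $m\ge8\ln(1/\eta)/\delta$, and put $D=2Mm+1$. Then $\gamma D\le C\Delta^2/\delta\le\delta/2$ for large $C_1$. If $t\le D$, then $u(t)\mathcal R_0\le e^{\gamma D}$, so (7) holds.

If $D<t\le T$, take $\mu=\eta\,ds$ on $[t-D,t-D+1]$. By (13), the left side of (8) is at least

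$$\tfrac\eta2\,e^{-\gamma Dm}\ge\tfrac\eta2\,e^{-m\delta/2}.$$

This proves (8), because $\ln(2/(\eta\delta^4))\le4\ln(1/\eta)\le m\delta/2$.

We now fix $C_1$. The rest of the proof uses only (12), with $\delta$ small.

**Step 2: a first bound on the discounted risk.** Let $\theta\in[8\delta,1/2]$ and put $P(t)=\|p(t)\|_t\le1$. We have $\gamma L/\theta\le\delta$ and

$$\|\overline\phi+KI_0+Me^{-L}K\mathbf 1\|\le C\delta^2 .$$

Take norms in Lemma 2, and use $\|\cdot\|_t\le\|\cdot\|_{t-L}$ and (7). This gives

$$P(t)\le\theta^2\sqrt{s(t)}+\beta_\theta P(t-L)+C\delta^2,\qquad\beta_\theta=(1-\theta)e^{2\delta}. \tag{14}$$

Note that

$$\beta_\theta\le1-\theta+3\delta\le1-\theta/2. \tag{15}$$

Taking the supremum over $t$ in (14) gives $\sup P\le C\theta$.

Apply this with $\theta=8\delta$. If $t\le t'\le\infty$ and $r(t')-r(t)\le\delta$, then $w_t\ge e^{-1}$ on $[t,t')$. Hence

$$s(t)-s(t')\le e\,\langle S(t)p(t)\rangle\le e\,P(t)\le C\delta .$$

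By subdivision,

$$0\le s(t)-s(t')\le C\big(\delta+r(t')-r(t)\big)\qquad\text{for all }t\le t'\le\infty. \tag{16}$$

**Step 3: the sharp bound.** Return to a general $\theta\in[8\delta,1/2]$. By Lemma 1, $s\ge1/C$. Hence (12) and (16) give $\sqrt{s(t-L)}\le\sqrt{s(t)}+C\delta$.

Put $G=P-\theta\sqrt s$. By (14) and (15),

$$G(t)\le\beta_\theta G(t-L)+\theta\sqrt{s(t)}\,(\theta+\beta_\theta-1)+C\theta\delta\le\beta_\theta G(t-L)+C\theta\delta .$$

Since $G$ is bounded and $1-\beta_\theta\ge\theta/2$, it follows that $\sup G\le C\delta$. The Cauchy–Schwarz inequality now gives

$$\langle S(t)p(t)\rangle\le\sqrt{s(t)}\,P(t)\le\theta s(t)+C\delta .$$

In view of (6), we have proved that

$$(1-\theta)\,s(t)\le\mathbb E\,s(\sigma)+C\delta. \tag{17}$$

**Step 4: the product $u\,s$ almost never decreases.** For $y\ge\ln\alpha$, define

$$t(y)=\sup\{t:\ r(t)\le y\},\qquad F(y)=e^ys(t(y))-s_\infty .$$

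For $y\ge0$, we have $t(y)=\infty$ and $F(y)\le e^y-1$. For $y<0$, we have $r(t(y))=y$, and (16) gives

$$F(y)\le C(\delta+|y|). \tag{18}$$

Apply (17) at $t=t(y)$, where $\sigma=t(y+\tau)$, and multiply by $e^y/(1-\theta)$. Multiplying the density of $\tau$ by $e^{-\tau}/(1-\theta)$ produces the exponential density with mean $\theta$. Therefore, if $\xi$ is a standard exponential variable,

$$F(y)\le\mathbb E\,F(y+\theta\xi)+C\delta\qquad\text{for }\ln\alpha\le y<0,\quad 8\delta\le\theta\le\tfrac12. \tag{19}$$

Put $\Lambda=\ln(1/\delta)$ and $H(d)=\sup_{-d\le y<0}\max\{F(y),0\}$. Let $16\delta\Lambda\le d\le\ln(1/\alpha)$ and take $\theta=d/(2\Lambda)$. This value is allowed in (19) once $\delta\le\alpha$.

Starting from $y\in[-d,-d/2)$, iterate (19) with independent exponential increments until the position passes $-d/2$. The positions visited form a Poisson process, so the expected number of steps is at most $1+d/(2\theta)=1+\Lambda$. The final position has the law of $-d/2+\theta\xi$. Optional stopping applies, because $F$ is bounded before the last step and integrable at that step. We obtain

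$$F(y)\le\mathbb E\,F(-d/2+\theta\xi)+C\delta\Lambda .$$

The final position is nonnegative with probability $e^{-\Lambda}=\delta$. On this event, the conditional mean of $F$ is at most $\mathbb E(e^{\theta\xi}-1)\le1$. Consequently,

$$H(d)\le H(d/2)+C\delta\Lambda .$$

Start from $d=\ln\mathcal R_0$. After at most $C\Lambda$ halvings we reach $d<16\delta\Lambda$, where (18) gives $H(d)\le C\delta\Lambda$. Thus $F(-\ln\mathcal R_0)\le C\delta\Lambda^2$. With $t_0=t(-\ln\mathcal R_0)$, this reads

$$s_\infty\ge s(t_0)/\mathcal R_0-C\delta\Lambda^2 .$$

Lemma 1 gives $s(t_0)\ge1-C\delta$. Since $\delta=C_1\Delta$, the theorem follows. ∎

### 3.4 Proof of Theorem 2

**Step 1: the curve.** The vector field in (4) is smooth for $\Gamma>0$, and $v$ is bounded. So $\Gamma$ exists for all $z\ge0$. By (A1), the left Perron vector of $K\Gamma$ has entries $\pi_j\Gamma_jv_j$. The formula for the derivative of a simple eigenvalue gives the first of the identities

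$$\frac d{dz}\ln\rho(K\Gamma)=-\frac{\langle\Gamma v^3\rangle}{\langle\Gamma v^2\rangle},\qquad\frac d{dz}\ln\langle\Gamma\rangle=-\frac{\langle\Gamma v\rangle}{\langle\Gamma\rangle}.$$

In particular, $\rho(K\Gamma)$ is strictly decreasing, so $z^*$ is unique. Its existence is obtained in Step 3. Integrating the two identities up to $z^*$ gives the equality in (5).

By the Cauchy–Schwarz inequality,

$$\frac{\langle\Gamma v^3\rangle}{\langle\Gamma v^2\rangle}\ge\frac{\langle\Gamma v^2\rangle}{\langle\Gamma v\rangle}\ge\frac{\langle\Gamma v\rangle}{\langle\Gamma\rangle},$$

and the inequalities are strict unless $v=\mathbf 1$. If $K\mathbf 1\ne\mathcal R_0\mathbf 1$, then $v\neq\mathbf 1$ at $z=0$, so the integral is positive. Otherwise $\Gamma(z)=e^{-z}\mathbf 1$, and the integral vanishes.

**Step 2: compactness.** Take a sequence of data with $\Delta\to0$. Such sequences exist; for example, use case (i) with $\phi=0$ and $I_0=T^{-1}\mathbf 1$.

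The population is fixed, so (16) controls each component of $S$. After extraction, $y\mapsto S(t(y))$ converges uniformly on $[\ln\alpha,0]$ to a nonincreasing Lipschitz function $\Sigma$. Its value at $y=0$ is the limit of $S(\infty)$. The bound $\int_0^\infty\lambda\le\overline\phi+K\mathbf 1$ shows that $\Sigma>0$, and Lemma 1 gives $\Sigma(\ln\alpha)=\mathbf 1$.

Pass to the limit in (7), taking for $f$ a small multiple of the Perron vector of $K\Sigma(y)$. This gives $\rho(K\Sigma(y))\le e^{-y}$ for $y<0$. By continuity, $\rho(K\Sigma(0))\le1$.

**Step 3: identification of the limit.** For $0\le t<t'<\infty$, equation (2) gives

$$\int_t^{t'}\frac{\lambda-\phi}{u}=K\big(S(t)-S(t')\big)+V(t)-V(t'),\qquad V(t)=\int_{[0,t]}\Big(\int_{t-s}^\infty A\Big)dZ(s).$$

We have

$$0\le V(t)\le K\big(S(t-L)-S(t)\big)+KI_0+Me^{-L}K\mathbf 1 .$$

By (12) and (16), this tends to zero uniformly in $t$. Put $x=-\ln\Sigma$. For $y<y'<0$, we deduce that

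$$e^yK\big(\Sigma(y)-\Sigma(y')\big)\le x(y')-x(y)\le e^{y'}K\big(\Sigma(y)-\Sigma(y')\big).$$

Hence $x'=e^y(K\Sigma)x'$ and $x'\ge0$ almost everywhere.

Put $z(y)=\langle x(y)\rangle$. By the Perron–Frobenius theorem, $x'=z'\,v(\Sigma)$ almost everywhere. Moreover, $\rho(K\Sigma(y))=e^{-y}\ge1$ at almost every point where $z'>0$. Uniqueness for this differential equation gives $\Sigma(y)=\Gamma(z(y))$.

Since $\rho(K\Sigma(0))\le1<\mathcal R_0$, we have $z(0)>0$. The values of $z$ at the points just described therefore accumulate at $z(0)$. It follows that $\rho(K\Gamma(z(0)))=1$. So $z^*$ exists and $\Sigma(0)=\Gamma(z^*)$. The limit does not depend on the extraction. ∎

### 3.5 Proof of Theorem 3

We use (2) in the SIR case, with $K=W$, $\pi_j=1/N$ and $I_0=\eta\mathbf 1$. Step 1 is the usual coupling with independent individuals [Szn91]. In Step 2, a small additional importation plays the role of the ghost field in percolation [AB87].

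**Step 1: approximation on a bounded time interval.** Let $(S,I,\lambda)$ be the deterministic solution. Consider an auxiliary process in which each susceptible $j$ is infected at the deterministic rate $\lambda_j(t)$. Its individuals are independent. Individual $j$ is susceptible with probability $S_j(t)$ and infectious with probability $I_j(t)$.

Give the two processes the same initial states and infectious periods. Drive the infection of $j$ in both by one planar Poisson process, accepting a point when its height is below the current rate. Let $D_j(t)$ be the probability that the two histories of $j$ differ by time $t$. Such a difference requires a point between the two rates. Independence in the auxiliary process then gives

$$D_j(t)\le\int_0^t\Big[(WD(s))_j+\Big(\sum_kw_{jk}^2\Big)^{1/2}\Big]ds .$$

The average over $j$ of $\sum_kw_{jk}^2$ is at most $w_*\langle W\mathbf 1\rangle\le w_*/\alpha$. By Gronwall's lemma,

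$$\langle D(t)\rangle\le\|D(t)\|\le\sqrt{w_*}\,e^{t/\alpha}. \tag{20}$$

**Step 2: reduction to a bounded time interval.** After time $T$, the contact rates are constant. Condition on the state at time $T$. Give each individual an independent infectious period with law $\mathrm{Exp}(1)$; for those already infectious, this is the residual period. Give each ordered pair $k\to j$ an independent delay with law $\mathrm{Exp}(w_{jk})$. Draw an arrow $k\to j$ if this delay is shorter than the infectious period of $k$.

Call an individual a *source* if it is infectious at time $T$, or is susceptible at time $T$ and later exposed from outside. A susceptible is eventually infected exactly when a path of arrows leads to it from a source through individuals susceptible at time $T$. This event does not depend on the dates of the exposures. We may therefore move all importation after $T$ into $[T,T+1]$.

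Define a *modified process* by adding independent importation at rate $\zeta>0$ on $[T,T+1]$. Fix an integer $m$ and a time $h>0$. For $j$ susceptible at time $T$, let $\mathcal A_j$ be the set of individuals, including $j$, from which $j$ can be reached within the set of susceptibles at time $T$. There are two cases.

- If $|\mathcal A_j|\le m$ and $j$ is eventually infected in the original process, then a path of at most $m$ arrows joins a source to $j$.
- If $|\mathcal A_j|>m$, a backward breadth-first search finds $m$ members of $\mathcal A_j$ within $m$ arrows of $j$. With conditional probability $1-e^{-\zeta m}$, one of them receives an additional exposure.

When such a path or exposure exists, $j$ is infected in the modified process by time $T'=T+1+mh$, unless some self-avoiding path of at most $m$ arrows ending at $j$ contains a delay greater than $h$.

An arrow $k\to j$ has probability at most $w_{jk}$. The probability that it is present with delay greater than $h$ is at most $e^{-h}w_{jk}$. Arrows along a self-avoiding path are independent. The probability of the exceptional event, averaged over $j$, is thus at most

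$$e^{-h}\sum_{l=1}^m l\,\langle W^l\mathbf 1\rangle\le m^2\alpha^{-m}e^{-h}.$$

**Step 3: conclusion.** Let $s_\infty^{\rm mod}$ be the deterministic outcome with the modified importation. Apply (20) to the modified process at time $T'$, and use that $s(t)$ is nonincreasing. The expected fraction never infected in the original process is then at least

$$s_\infty^{\rm mod}-e^{-\zeta m}-m^2\alpha^{-m}e^{-h}-\sqrt{w_*}\,e^{T'/\alpha}.$$

Take $\zeta=\eta_0$, so that $\mathcal E\le3\eta_0$. By Theorem 1(i), we can choose $\eta_0$ so that $s_\infty^{\rm mod}\ge1/\rho(W)-\varepsilon/4$ for each $\eta\le\eta_0$ and all large enough $T$. Then choose $m$, $h$ and $w_*$, in this order, so that each remaining error is at most $\varepsilon/4$. None of these choices depends on the network. ∎

## 4. Explicit illustrations

We take the values used in [BDPV21] for France in spring 2020, namely $\mathcal R_0=2.9$ and $\alpha=0.231$. They satisfy $\alpha\mathcal R_0<1$. The curve (4) can be integrated exactly in the next two examples.

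*Separable mixing.* Let $K_{jk}=\mathcal R_0a_ja_k\pi_k/\langle a^2\rangle$ with $a>0$. Then $v$ is proportional to $a$. The limit in Theorem 2 is $e^{-\zeta a}$, where $\zeta$ solves

$$\mathcal R_0\langle a^2e^{-\zeta a}\rangle=\langle a^2\rangle .$$

In this case the limiting attack rate coincides with $h_D$. The activity classes of [BBT20] are $a=(\frac12,1,2)$ with $\pi=(\frac14,\frac12,\frac14)$.

*Bipartite mixing.* Let $K_{12}=d\mathcal R_0$, $K_{21}=\mathcal R_0/d$, $K_{11}=K_{22}=0$ and $\pi_2=d^2\pi_1$. Then $v_1/v_2=d\sqrt{S_2/S_1}$. The limit is determined by

$$1-\sqrt{S_1}=d\big(1-\sqrt{S_2}\big),\qquad \mathcal R_0\sqrt{S_1S_2}=1 .$$

The table gives limiting values for vanishing seeding and, in the last three rows, for $T\to\infty$.

| Population | Control | $s_\infty$ |
|---|---|---|
| Homogeneous | None | 0.067 |
| Worst reciprocal population | Best use of a fixed number of strict lockdowns | at most 0.067 |
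| Worst reciprocal population | Gradual reopening | 0.345 |
| Bipartite, $d=2$ | Gradual reopening | 0.476 |
| Three activity classes | Gradual reopening | 0.486 |

These figures describe what the model allows asymptotically. The constants in Theorem 1 have not been optimized, and the theorem does not say that these values are approached on a realistic time scale.
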